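# The Last Iterate of Stochastic Gradient Descent for Support Vector Machines Loses a Logarithmic Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang (2004) bounded the risk of the last iterate of stochastic gradient descent (SGD) for linear prediction. His bound exceeds the one for the averaged iterate by a factor $\ln T$, and he suggested that this factor might come from the proof. Later lower bounds for general convex optimization do not cover linear prediction from independent samples. We show that the factor is necessary for the ordinary hinge loss, with high probability and in dimension $O(\ln T)$. This determines the order of the worst-case excess risk for every constant learning rate $\eta\le1$, both for the last iterate and for short suffix averages. We also give a fixed distribution on which the expected risk is unbounded in $T$, and we show that the rate $\ln T/(\lambda T)$ for the last iterate of Pegasos is attained on SVM problems.

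## 1. Introduction

Consider predicting a label $Y\in\{\pm1\}$ from an input $X$ with $\|X\|\le1$ by a linear function $w^TX$. The pair $(X,Y)$ has an unknown distribution $D$. Support vector machines (SVMs) measure the quality of $w$ by the hinge risk, or by its regularized form:

$$Q(w)=E\,(1-Yw^TX)_+,\qquad Q_\lambda(w)=Q(w)+\frac\lambda2\|w\|^2. \tag{1}$$

Let $\hat w_T$ be the result of $T$ steps of SGD on $Q$ with constant learning rate $\eta$. For the hinge loss, Theorem 5.3 of Zhang (2004) states that

$$E\,Q(\hat w_T)\le\inf_w\Big[Q(w)+\frac{\|w\|^2}{2\eta T}\Big]+\eta\Big(\frac32+\ln(T+1)\Big). \tag{2}$$

For the averaged iterate, his Theorem 5.2 has $\eta/2$ in place of the last term. He left open whether the logarithm is needed.

The corresponding question for general convex optimization is now well understood. Shamir and Zhang (2013) extended the upper bound to decreasing learning rates. Harvey et al. (2019) proved matching lower bounds, answering a question of Shamir (2012). Zamani and Glineur (2023) found the exact worst case of the deterministic method with constant steps. Beretta et al. (2026a; 2026b) determined the dependence on the dimension, for deterministic subgradients and for history-dependent noise. Condat and Richtárik (2026) obtained exact bounds for proximal SGD under a variance bound. Schedules that depend on the horizon remove the logarithm (Jain et al., 2019).

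The lower bounds in these works are free to choose a general convex objective, such as a maximum of affine functions, or a noise law that changes along the run. Linear prediction allows neither choice. The risk is an average of functions of one linear form each, and the noise comes from sampling these functions independently from a fixed distribution. If one encodes $n$ affine pieces by $n$ data points, each piece receives weight $1/n$, which cancels the gain. To our knowledge, no lower bound of larger order than the averaged rate was known in this setting.

We prove that (2) is tight for the hinge loss. Against predictors of norm at most $R\ge4$, the worst-case excess risk of the average of the last $k$ iterates has order

$$\min\Big\{1,\frac{R^2}{\eta T}\Big\}+\eta\ln\frac Tk$$

for every $\eta\le1$, once $T/k$ exceeds an absolute constant. The best constant learning rate therefore gives the last iterate the rate $R\sqrt{\ln T/T}$, whereas averaging gives $R/\sqrt T$. The same construction applies to the regularized problem.

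The proof gains order $\eta$ in risk in each of about $\ln T$ stages and keeps the earlier gains. This plan is also used in the general convex setting; see Beretta et al. (2026b). The new ingredient is a *switch* made of three data points. It exerts a force that can be turned on and off at almost no cost, so the same three points can drive all the stages.

## 2. Stochastic Gradient Descent with the Hinge Loss

We study the standard method, without projection.

**Algorithm 2.1** *(SGD for the SVM)*

> Let $\hat w_0=0$. For $t=1,2,\dots$, draw $(X_t,Y_t)$ independently from $D$ and set
> $$\hat w_t=(1-\eta_t\lambda)\hat w_{t-1}+\eta_tY_tX_t\,\mathbf 1\{Y_t\hat w_{t-1}^TX_t<1\}.$$

Everything below also holds with $\le1$ in the indicator. Given a horizon $T$, we treat two cases together.

- **Case A (constant rate).** $\lambda=0$ and $\eta_t=\eta\in[T^{-0.6},1]$.
- **Case B (Pegasos).** $\lambda\in[T^{-0.8},T^{-0.6}]$ and $\eta_t=1/(\lambda t)$, as in Shalev-Shwartz et al. (2011).

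In both cases $\eta_t=1/m_t$ with $m_t=m_0+\lambda t$, where $m_0=1/\eta$ in Case A and $m_0=0$ in Case B.

Only the product $YX$ matters, so we take $Y=1$. Let $u_t=m_t\hat w_t$. Then $u_0=0$ and

$$u_{t+1}=u_t+A_t(X_{t+1})X_{t+1}, \tag{3}$$

where $A_t(x)\in\{0,1\}$ is determined by the past. It equals $1$ if $u_t^Tx<m_t$ and $0$ if $u_t^Tx>m_t$. We call $x$ *active* when $A_t(x)=1$. No argument below depends on the value of $A_t(x)$ at a tie.

The construction has an integer parameter $J$ with

$$J\ge J_0,\qquad 4^J\le T^{1/500}, \tag{4}$$

where $J_0$ is a sufficiently large absolute constant. In particular $T$ is large. The symbols $O$ and $o$ refer to $T\to\infty$ and are uniform in $J$, $\eta$ and $\lambda$. The symbol $\tilde O$ also hides a fixed power of $\ln T$.

## 3. A One-step Comparison Inequality

We shall compare SGD with a deterministic path. The tool is the usual expansion of a squared distance, with an allowance for errors whose partial sums are small.

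**Lemma 3.1** *Let $x_t=\sum_{s<t}\delta_s+F_t$ for $0\le t\le n$, and let $\epsilon\ge0$. Suppose that $\|F_t\|\le\rho$ for $t\le n$, and that $\|\delta_t\|\le L$ and $\delta_t^Tx_t\le\epsilon$ for $t<n$. Then*

$$\|x_n\|\le\rho+\sqrt{n(2\epsilon+2L\rho+L^2)}.$$

*Proof.* Put $E_t=x_t-F_t$. Then $E_0=0$ and

$$\|E_{t+1}\|^2-\|E_t\|^2=2\delta_t^Tx_t-2\delta_t^TF_t+\|\delta_t\|^2\le2\epsilon+2L\rho+L^2.$$

Summing over $t$ gives the claim. □

## 4. Construction of the Distribution

We work in dimension $3J+7$. Three coordinates, with unit vectors $f_0,f_1,f_2$, are called *fast*. The other $3J+4$ are *slow*, and $z$ denotes the slow part of $u$.

In Case A let $\kappa^2=m_0/\lceil4m_0\rceil$ and $N=2m_0/\kappa^2$. In Case B let $\kappa=1/2$ and $N=\infty$. In both cases $\kappa^2\in[1/5,1/4]$ and $m_0/\kappa^2$ is an integer. Set

$$q=\frac1{16},\qquad p=T^{-0.1},\qquad \nu=\frac1{3-2^{-N-1}},\qquad \beta=\frac{q\nu\kappa^2}2,\qquad \gamma=\frac\beta{24}.$$

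Thus $\beta\le q/20$ and $\gamma\ge1/11520$.

### 4.1. Stages and Slow Coordinates

Let $\tau_j=4^{J-j}\lfloor T/4^{J+1}\rfloor$ for $0\le j\le J$. Put $t_0=0$, and $t_j=T-\sum_{i=j}^J\tau_i$ for $1\le j\le J+1$. *Stage $j$* is the interval $[t_j,t_{j+1})$. Also let $t_*=\lfloor0.9T\rfloor$ and $\Delta=\lceil T^{0.98}\rceil$. Then

$$t_1\ge 11T/12,\qquad 3.6\le t_1/\tau_0\le3.8,\qquad \tau_J\ge T^{0.998}/5>\Delta.$$

The slow coordinates form two blocks.

**Block 1 (clocks).** Let $\mathcal S=\{t_j,\ t_j+\Delta:1\le j\le J+1\}\cup\{2T\}$. Let $\alpha_{2T}=1/2$, and let $\alpha_s=1/(8(J+1))$ for the other $s\in\mathcal S$, so that $\sum_s\alpha_s=3/4$. For each $s\in\mathcal S$ there is one coordinate, which we write as $\sqrt{\mu_s}\,\theta_s$, where

$$\mu_s=\beta\alpha_s\,t_*(s-t_*)/s.$$

**Block 2 (ladder).** For $0\le j\le J$ there is one coordinate, which we write as $\sqrt{\gamma\tau_j}\,\xi_j$. We set $\xi_{J+1}=0$.

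We regard $\theta_s$ and $\xi_j$ as linear functions of $z$. If a slow vector $B$ satisfies $B^Tz=\sum_sB_s\theta_s+\sum_jB_j\xi_j$, then adding $B$ to $z$ increases $\theta_s$ by $B_s/\mu_s$ and $\xi_j$ by $B_j/(\gamma\tau_j)$. We call $B_s$ and $B_j$ the *forces* exerted by $B$.

For $1\le j\le J+1$ let

$$\Lambda_j=\frac{(t_j+\Delta-t_*)\,\theta_{t_j+\Delta}-(t_j-t_*)\,\theta_{t_j}}{\Delta}.$$

Let $a_0=b_0=b_1=0$, and define slow vectors $a_1,a_2,b_2,G$ by

$$
\begin{aligned}
a_1^Tz&=\kappa^2\sum_s\alpha_s\theta_s,\qquad\qquad a_2^Tz=\frac{\kappa^2}8\sum_{j=0}^J(-1)^j\xi_j,\\
b_2^Tz&=\kappa^2\Big[-0.9\,\Lambda_{J+1}+0.2\sum_{j=1}^J(-1)^j(\Lambda_{J+1}-\Lambda_j)\Big],\\
G^Tz&=\gamma\sum_{j\text{ even}}\xi_j-2\gamma\sum_{j\text{ odd}}\xi_j+\sum_s\frac{\mu_s}{t_*}\theta_s .
\end{aligned}
$$

Finally, let $\mathcal R$ be the set of the $3J+3$ slow vectors $r$, called *walls*, given by

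$$r^Tz=\beta\alpha_s\theta_s\quad(s\in\mathcal S),\qquad r^Tz=\gamma(2\xi_j-\xi_{j+1})\quad(1\le j\le J).$$

Each wall lies in one block, and $a_\ell$ lies in block $\ell$ for $\ell=1,2$. Since $s-t_*$ has order $T$ for all $s\in\mathcal S$, the norms of these vectors are as follows.

| Vectors | Norm |
|---|---|
| $a_1$ and the walls of block 1 | $\tilde O(T^{-0.5})$ |
| $a_2$, $G$ and the walls of block 2 | $\tilde O(T^{-0.499})$ |
| $b_2$ | $\tilde O(T^{-0.48})$ |

### 4.2. The Data Points

Let $e_\ell=\kappa f_\ell+b_\ell$ for $\ell=0,1,2$, and let

$$g=G+\frac{\lambda-\kappa^2/t_*}{\kappa}f_1+\frac\lambda\kappa f_2 .$$

The distribution $D$ consists of the following points. Points that coincide are treated as distinct outcomes.

- **Switch $\ell$**, for $\ell=0,1,2$: two *up points* $e_\ell$ and $e_\ell+a_\ell$, and a *down point* $-e_\ell-a_\ell/2$. Each has probability $q$.
- **The drift point** $g/q$, with probability $q$.
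- **The wall points** $\kappa f_0+r/p$ for $r\in\mathcal R$, each with probability $p$.
- The point $0$, with the remaining probability $p_0>0$.

Every point has norm at most $1$, and its slow part has norm $\tilde O(T^{-0.399})$.

The idea behind a switch is that its fast coordinate moves on a lattice near the kinks of the two up points. If a lattice site lies between the two kinks, then $e_\ell$ is active more often than $e_\ell+a_\ell$, and SGD drifts along $-a_\ell$. Otherwise the two points are equally active and there is no such drift. The quantity $b_\ell^Tz$ shifts both kinks relative to the lattice, and so it controls the switch. The switch hardly disturbs this control, because its displacement along $b_\ell$ is proportional to the net number of up steps, which stays small.

Switch 1 turns on at time $t_*$ and makes the clocks run down. The clocks then turn switch 2 on and off, and switch 2 raises the ladder coordinates one after another. Switch 0 keeps $\kappa f_0^Tu_t$ near $m_t$, so that each wall point has its kink near $r^Tz=0$.

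### 4.3. The Target Path

We define a continuous, piecewise linear path $\bar z_t$, $0\le t\le T$, with integer breakpoints. Its clocks are

$$\theta_s(t)=\min\Big\{\frac t{t_*},\ \frac{(s-t)_+}{s-t_*}\Big\}.$$

Its ladder starts at $0$. During stage $j$, the coordinates $\xi_i$ with $i>j$ stay at $0$. For $i\le j$, the coordinate $\xi_i$ has velocity $1/\tau_i$ if $j-i$ is even, and $-2/\tau_i$ if $j-i$ is odd.

A time $t$ is an *on time* for switch 1 if $t\ge t_*$. It is an on time for switch 2 if it lies in an odd stage. All other times are *off times*.

A time $t$ is *exceptional* for switch 1 if $t\le T^{0.7}$ or $|t-t_*|\le T^{0.91}\ln T$. It is exceptional for switch 2 if $t\le T^{0.7}$ or $t\in[t_j,t_j+\Delta]$ for some $j\ge1$. All other times are *regular*. These notions are deterministic.

Put

$$\bar v^\ell_t=a_\ell^T\bar z_t/\kappa^2\quad(\ell=1,2),\qquad \bar c^1_t=-t/t_*,\qquad \bar c^2_t=b_2^T\bar z_t/\kappa^2 .$$

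**Lemma 4.1** *The target path has the following properties.*

*(a) For each integer $0\le t<T$ there are $\sigma_{r,t}\in[0,1]$ such that $r^T\bar z_t\ge0$, $\sigma_{r,t}\,r^T\bar z_t=0$, and*

$$\bar z_{t+1}-\bar z_t=G+\sum_{r\in\mathcal R}\sigma_{r,t}\,r-\frac{q\nu}2\sum_{\ell:\ t\text{ is on for }\ell}a_\ell. \tag{5}$$

*(b) Let $\ell\in\{1,2\}$, $\omega_1=T^{-0.09}\ln T$ and $\omega_2=0.1$. At all times, $0\le\bar v^\ell\le3/4$ and $-1.12\le\bar c^\ell\le0$. At regular off times,*

$$\bar c^\ell\ge-1+\omega_\ell,\qquad \bar v^\ell\le-\bar c^\ell.$$

*At regular on times,*

$$\bar c^\ell\le-1-\omega_\ell,\qquad -0.98\le\bar c^\ell+\bar v^\ell/2\le\bar c^\ell+\bar v^\ell\le-1/4.$$

*(c) We have $G^T\bar z_t\le\beta$ for all $t$, and $G^T\bar z_t\le-\gamma J/5+O(1)$ for $T-4^{-J}T\le t\le T$.*

*Proof.* For $j\ge1$, the coordinate $\xi_j$ rises from $0$ to $1$ in stage $j$. For $j\ge0$, its changes in the following stages are

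$$-\tfrac12,\ +\tfrac1{16},\ -\tfrac1{32},\ +\tfrac1{256},\ \dots$$

These alternate in sign and decrease in size. Hence, for $j\ge1$, we have $\xi_j\in[1/2,1]$ after stage $j$ and $\xi_j\in[1/2,9/16]$ after stage $j+1$. Also $\xi_0\le t_1/\tau_0\le4$. It follows that $\xi_{j+1}\le2\xi_j$ for $j\ge1$, and so $r^T\bar z_t\ge0$ for every wall.

(a) Before $t_*$, the force on $\theta_s$ is $\mu_s/t_*$, as required. From $t_*$ on, the last term of (5) lowers this force by $\beta\alpha_s$, to

$$-\beta\alpha_st_*/s=-\mu_s/(s-t_*).$$

This is the required force until time $s$. Afterwards $\theta_s=0$, and the multiplier $t_*/s$ on its wall cancels the force.

At on times of switch 2, the last term of (5) adds the force $-3\gamma(-1)^i$ to $\xi_i$. So in stage $j$ the force on $\xi_i$, apart from the walls, is $\gamma$ if $j-i$ is even and $-2\gamma$ otherwise. Give multiplier $1$ to the walls $\gamma(2\xi_i-\xi_{i+1})$ with $i=j+1,j+3,\dots$. These walls vanish on the path, and they cancel the forces on all $\xi_i$ with $i>j$. Set all other multipliers to $0$.

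(b) For $t\le t_*$ we have $\bar v^1=\frac34t/t_*$. For $t\ge t_*$ we have $\theta_{2T}\ge0.9$, so $\bar v^1\in[0.45,0.75]$. This gives the claims for switch 1.

Along the path, $\Lambda_j$ equals $t/t_*$ up to time $t_*$ and equals $1$ on $[t_*,t_j]$. It falls linearly to $0$ on $[t_j,t_j+\Delta]$ and stays there. Thus $\bar c^2=-0.9\,t/t_*$ for $t\le t_*$. Afterwards $\bar c^2\in[-1.1,-0.9]$, with value $-0.9$ at regular off times and $-1.1$ at regular on times.

The sum $V=\sum_j(-1)^j\xi_j$ equals $t/\tau_0$ in stage 0. In stage $j\ge1$ it changes linearly by $(-1)^jW_j$, where $W_j$ is the sum of the first $j+1$ terms of $1+\frac24+\frac1{16}+\frac2{64}+\cdots$. The numbers $W_j$ increase from $1.5$ towards $1.6$, so the partial sums of $\sum_{j\ge1}(-1)^jW_j$ lie in $[-1.6,0.1]$. Hence $\bar v^2=V/8\in[1/4,1/2]$ for $t\ge t_*$, and $\bar v^2$ is proportional to $t$ before $t_*$. This gives the claims for switch 2.

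(c) The clocks contribute at most $3\beta/4$ to $G^T\bar z_t$. The ladder contributes

$$\gamma\xi_0+\gamma\sum_{j\text{ odd}}(\xi_{j+1}-2\xi_j)\le4\gamma=\beta/6 .$$

At time $T$, each summand with $j\le J-2$ is at most $-7/16$, and there are at least $(J-2)/2$ of them. The other summands are nonpositive. During the last $4^{-J}T$ steps, the ladder contribution changes by $O(\sum_j4^{-J}T/\tau_j)=O(1)$. □

## 5. Analysis of the Iterates

Let $z_t$ be the slow part of $u_t$. An *update by $x$* is a step in which $x$ is drawn while active. Let $n_t$ count the updates by the drift point in the first $t$ steps. Put

$$P^\ell_t=(e_\ell^Tu_t-m_t)/\kappa^2,\qquad v^\ell_t=a_\ell^Tz_t/\kappa^2 .$$

Up to ties, the points $e_\ell$, $e_\ell+a_\ell$ and $-e_\ell-a_\ell/2$ are active when, respectively,

$$P^\ell_t<0,\qquad P^\ell_t+v^\ell_t<0,\qquad P^\ell_t+v^\ell_t/2>-2m_t/\kappa^2. \tag{6}$$

For $\ell=1,2$, let $i^\ell_t$ be the integer process that starts at $-m_0/\kappa^2$, increases by one at each update by an up point of switch $\ell$, and decreases by one at each update by its down point. By (3),

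$$P^\ell_t=i^\ell_t+c^\ell_t,\qquad c^\ell_t=\kappa^{-2}\Big(\kappa\,(f_\ell^Tg)\,\frac{n_t}q-\lambda t+b_\ell^Tz_t\Big). \tag{7}$$

If $n_t=qt$ and $z_t=\bar z_t$, then $c^\ell_t=\bar c^\ell_t$. For switch 0 we simply write $i^0_t=P^0_t$, which need not be an integer.

Define a 1-Lipschitz function $h$ on the integers by $h(i)=i-1$ for $i\ge1$, and

$$h(i)-h(i+1)=\max\{1/2,\ 1-2^{-N-i-1}\}\qquad(i\le0).$$

We use the martingale parts, in the Doob decomposition, of $O(J)$ processes: the number of updates by each data point, and $h(i^1_t)$ and $h(i^2_t)$. Their increments are bounded by $2$. Let $\Omega$ be the event that each of these martingales changes by at most $\sqrt{t-s}\,\ln T$ over every interval $[s,t]\subseteq[0,T]$. By the Azuma–Hoeffding inequality,

$$\Pr(\Omega)\ge1-O(JT^2)\,e^{-(\ln T)^2/8}\ge1-T^{-10}.$$

### 5.1. Tracking the Target Path

Let $x^\ell_t$ be the component of $z_t-\bar z_t$ in block $\ell$.

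**Lemma 5.1** *On $\Omega$, for all $t\le T$,*

$$\|x^1_t\|\le T^{0.46},\qquad \|x^2_t\|\le T^{0.495},\qquad |n_t-qt|\le T^{0.51}, \tag{8}$$

*and $g^Tu_t=G^T\bar z_t+o(1)$.*

*Proof.* The bounds (8) hold at $t=0$. Let $1\le n\le T$, and assume that they hold for all $t<n$. We prove them at time $n$. The implied constants do not depend on $n$.

By (7), (8) and the norm bounds of Section 4.1, for $t<n$ we have

$$
\begin{gathered}
|c^1_t-\bar c^1_t|=O(T^{-0.09}),\qquad |c^2_t-\bar c^2_t|=\tilde O(T^{-0.02}),\\
|v^\ell_t-\bar v^\ell_t|=o(1),\qquad |G^T(z_t-\bar z_t)|=o(1).
\end{gathered}\tag{9}
$$

In particular $|c^\ell_t|\le2$, $|v^\ell_t|\le1$ and $b_\ell^Tz_t=O(1)$.

*Step 1: the fast coordinates stay near the kinks.* Let $t<n$. If $i^\ell_t\le-4$, then by (6) both up points are active. If $i^\ell_t\ge4$, then only the down point is active. For switch 0, the wall points and the growth of $m_t$ change the conditional mean increment by $O(Jp+\lambda)=o(1)$. So whenever $|i^\ell_t|\ge4$, the conditional mean increment points towards zero and has size at least $q/2$.

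The martingale part of $i^\ell$ is a signed sum of the martingales that count updates. Hence, over a stretch of $l$ steps that all start at $|i^\ell|\ge4$, the value $|i^\ell|$ changes by at most

$$\tilde O(\sqrt l)-ql/2\le\tilde O(1)-ql/4 .$$

Apply this to the longest such stretch ending at time $t$. It begins either at time $0$ or at a value $O(1)$. We get

$$|i^\ell_t|\le(m_0/\kappa^2-qt/4)_++\tilde O(1)\qquad(t\le n,\ \ell=0,1,2). \tag{10}$$

Thus $|i^\ell_t|=O(T^{0.6})$ always, and $|i^\ell_t|=\tilde O(1)$ for $t\ge T^{0.7}$.

*Step 2: the drift point is active.* For $\ell=1,2$ we have $\kappa f_\ell^Tu_t=m_t+\kappa^2P^\ell_t-b_\ell^Tz_t$. So (10) gives

$$|(g-G)^Tu_t|=O(\lambda+1/T)\,\big(m_t+\tilde O(1)\big)=o(1)\qquad(t<n). \tag{11}$$

In Case A, (9), (11) and Lemma 4.1(c) give $g^Tu_t\le\beta+o(1)<qm_t$.

In Case B, we have $\|z_t\|\le t\,\tilde O(T^{-0.399})$, so $|G^Tz_t|\le t\,\tilde O(T^{-0.898})=o(\lambda t)$. The middle expression in (11) is also $o(\lambda t)$ once $t\ge T^{0.1}$.

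In both cases the drift point is therefore active for $T^{0.1}\le t<n$. Hence $|n_n-qn|=\tilde O(\sqrt T)$, which proves the third bound in (8) at time $n$.

*Step 3: an equation for the slow coordinates.* Suppose that the points $e_\ell$, $e_\ell+a_\ell$ and $-e_\ell-a_\ell/2$ have made $U$, $U'$ and $U''$ updates. Their total contribution to $u$ is

$$(U+U'-U'')\,(e_\ell+a_\ell/2)-(U-U')\,a_\ell/2 .$$

By (10), the slow part of the first term has norm $\tilde O(T^{0.6-0.48})$. Put

$$\chi^\ell_t=A_t(e_\ell)-A_t(e_\ell+a_\ell),\qquad A_{r,t}=A_t(\kappa f_0+r/p).$$

Replace $U-U'$ and the update counts of the wall points by their compensators, and replace $n_t$ by $qt$. This changes $z_t$ by $\tilde O(T^{0.101})$. Therefore, for $t\le n$,

$$z_t=\sum_{s<t}\Big[G+\sum_{r}A_{r,s}\,r-\frac q2\sum_{\ell=1,2}\chi^\ell_sa_\ell\Big]+\tilde O(T^{0.12}). \tag{12}$$

We now compare (12) with (5), one kind of term at a time. Fix $\ell\in\{1,2\}$ and drop it from the superscripts.

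*Step 4: on times.* Let $t<n$ be a regular on time. By Lemma 4.1(b) and (9), $c_t\in(-2,-1)$, and both $c_t+v_t/2$ and $c_t+v_t$ lie in $(-1,0)$. By (6),

- $e_\ell+a_\ell$ is active exactly when $i_t\le0$;
- $e_\ell$ is active exactly when $i_t\le1$;
- the down point is active exactly when $i_t>-N$.

In Case B the last assertion says that the down point is active. This holds because $|i_t|=\tilde O(1)$, while $m_t\ge\lambda t_*\ge T^{0.2}/2$.

It follows that $\chi_t=\mathbf 1\{i_t=1\}$. The conditional mean of $h(i_{t+1})-h(i_t)$ is given by the following table.

| Value $i$ of $i_t$ | Conditional mean |
|---|---|
| $i\ge2$ | $-q$ |
| $i=1$ | $q+q(1-2^{-N-1})$ |
| $-N<i\le0$ | $-2q(1-2^{-N-i-1})+q(1-2^{-N-i})=-q$ |
| $i\le-N$ | $-2q\cdot\frac12=-q$ |

In every row it equals $q(\chi_t/\nu-1)$. Sum this over an interval $I$ of regular on times before $n$. By (10) and the definition of $\Omega$,

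$$\Big|\sum_{t\in I}(\chi_t-\nu)\Big|=\tilde O(\sqrt T). \tag{13}$$

*Step 5: off times.* Let $t<n$ be a regular off time. By Lemma 4.1(b) and (9), $c_t>-1$.

If $\chi_t=1$, then (6) shows that the integer $-i_t$ lies in $[c_t,c_t+v_t]$. This integer is nonnegative, so $v_t\ge-c_t\ge\bar v_t-|c_t-\bar c_t|$. If $\chi_t=-1$, then $v_t\le0\le\bar v_t$. In all cases,

$$-\chi_t\,a_\ell^T(z_t-\bar z_t)\le\kappa^2|c_t-\bar c_t|. \tag{14}$$

*Step 6: walls.* Let $T^{0.7}\le t<n$, and put $\epsilon_t=p\kappa^2|P^0_t|$, which is $\tilde O(T^{-0.1})$ by (10). If $A_{r,t}=1$ then $r^Tz_t\le\epsilon_t$, and if $A_{r,t}=0$ then $r^Tz_t\ge-\epsilon_t$. Thus $(A_{r,t}-\sigma_{r,t})\,r^Tz_t\le\epsilon_t$. By Lemma 4.1(a), $(A_{r,t}-\sigma_{r,t})\,r^T\bar z_t\ge0$. Subtracting gives

$$(A_{r,t}-\sigma_{r,t})\,r^T(z_t-\bar z_t)\le\tilde O(T^{-0.1}). \tag{15}$$

*Step 7: closing the induction.* We apply Lemma 3.1 to $x^\ell_t$. At exceptional times for switch $\ell$, let $\delta_t=0$. At regular times, let

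$$\delta_t=\sum_{r\text{ in block }\ell}(A_{r,t}-\sigma_{r,t})\,r-\frac q2\,\chi_t\,a_\ell\,\mathbf 1\{t\text{ is an off time}\}.$$

The norm bounds of Section 4.1 give $L$. The inequalities (9), (14) and (15) give $\epsilon$.

By (5) and (12), the remainder $F_t$ has three parts:

- the error $\tilde O(T^{0.12})$ in (12);
- $O(J)$ sums of the form (13), each multiplied by $-qa_\ell/2$;
- a term of norm $O(L)$ for each exceptional time.

There are $\tilde O(T^{0.91})$ exceptional times for switch 1 and $\tilde O(T^{0.98})$ for switch 2. Up to powers of $\ln T$, Lemma 3.1 therefore applies with the following values.

| Block | $L$ | $\epsilon$ | $\rho$ | Resulting bound on $\Vert x^\ell_n\Vert$ |
|---|---|---|---|---|
| 1 | $T^{-0.5}$ | $T^{-0.09}$ | $T^{0.41}$ | $T^{0.455}$ |
| 2 | $T^{-0.499}$ | $T^{-0.02}$ | $T^{0.481}$ | $T^{0.491}$ |

Both bounds are smaller than those in (8) by a power of $T$. This completes the induction.

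Now (8) and (10) hold up to time $T$, and hence so do (9) and (11). These give $g^Tu_t=G^T\bar z_t+o(1)$. □

### 5.2. Risk of the Final Iterates

Let $w^\circ=(f_0+f_1+f_2)/\kappa$. Then $\|w^\circ\|\le\sqrt{15}<4$.

**Lemma 5.2** *In Case A or Case B, under (4), the following holds on $\Omega$. Every $w$ in the convex hull of $\{\hat w_t:T-4^{-J}T\le t\le T\}$ satisfies*

$$Q_\lambda(w)\ge Q_\lambda(w^\circ)+10^{-6}J\eta_T .$$

*Proof.* We bound $Q$ from below by an affine function. Use $(x)_+\ge x/2$ for the two up points of a switch and $(x)_+\ge x$ for its down point. The linear terms cancel, so each switch contributes at least $2q$ to $Q(w)$. The drift point contributes at least $q-g^Tw$, the wall points at least $0$, and the zero point contributes $p_0$.

At $w^\circ$ all these bounds are equalities, since $g^Tw^\circ=O(\lambda+1/T)$. The regularizer is nonnegative, and it is $O(\lambda)$ at $w^\circ$. In both cases $\lambda+1/T=o(\eta_T)$. Hence, for every $w$,

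$$Q_\lambda(w)-Q_\lambda(w^\circ)\ge-g^Tw-o(\eta_T). \tag{16}$$

For the times in question, Lemmas 4.1(c) and 5.1 give $-g^Tu_t\ge\gamma J/5-O(1)\ge\gamma J/10$, provided that $J_0$ is large enough. Since $m_t\le m_T$, we get $-g^T\hat w_t\ge\gamma J\eta_T/10$. This linear inequality passes to the convex hull. Now apply (16) and $\gamma\ge1/11520$. □

## 6. Tight Bounds for the Unregularized Formulation

Write $\hat w_{T,k}$ for the average of $\hat w_{T-k+1},\dots,\hat w_T$. The last iterate is $\hat w_{T,1}$.

### 6.1. The Logarithm Is Necessary

**Theorem 6.1** *There are absolute constants $c_0>0$ and $K_0\ge3$ with the following property. Let $T,k,d$ be positive integers with $T/k\ge K_0$ and $d\ge K_0$, and let $T^{-0.6}\le\eta\le1$. Then there are a finitely supported distribution with $X\in\mathbb R^d$ and $\|X\|\le1$, and a vector $w^\circ$ with $\|w^\circ\|\le4$, for which Algorithm 2.1 with $\lambda=0$ and $\eta_t=\eta$ behaves as follows. With probability at least $1-T^{-10}$, every convex combination $w$ of the last $k$ iterates satisfies*

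$$Q(w)\ge Q(w^\circ)+c_0\,\eta\,\min\{d,\ \ln(T/k)\}.$$

*The same lower bound holds for $E\,Q(\hat w_{T,k})$.*

*Proof.* Let $J$ be the largest integer with $3J+7\le d$ and $4^{500J}\le T/k$. If $K_0$ is large, then (4) holds, $k\le4^{-J}T$, and $J$ is at least a constant multiple of $\min\{d,\ln(T/k)\}$. Apply Lemma 5.2 in Case A.

For the expectation, note that $Q\ge0$ and $Q(w^\circ)\le2$. The complement of $\Omega$ therefore costs at most $2T^{-10}$, which is absorbed by decreasing $c_0$. □

Take $k=1$, $\eta=1/\sqrt T$ and $d$ of order $\ln T$. On the resulting distribution, the risk of the last iterate exceeds $Q(w^\circ)$ by order $\ln T/\sqrt T$ with probability close to one. By Theorem 5.2 of Zhang (2004), the expected risk of the fully averaged iterate exceeds it by only $O(1/\sqrt T)$.

### 6.2. The Worst Case for Every Learning Rate

Let

$$\mathcal E(T,k,\eta,R)=\sup_D\Big[E\,Q(\hat w_{T,k})-\min_{\|w\|\le R}Q(w)\Big],$$

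where $D$ ranges over distributions with $\|X\|\le1$ in any finite dimension. The symbol $\asymp$ denotes equality up to absolute constant factors.

**Theorem 6.2** *For all $0<\eta\le1$, $R\ge4$ and $T/k\ge K_0$,*

$$\mathcal E(T,k,\eta,R)\asymp\min\Big\{1,\frac{R^2}{\eta T}\Big\}+\eta\ln\frac Tk .$$

*Consequently,*

$$\inf_{0<\eta\le1}\mathcal E(T,k,\eta,R)\asymp\min\Big\{1,\ R\sqrt{\frac{\ln(T/k)}T}\Big\}.$$

*Proof.* The upper bound is the argument of Zhang (2004) and Shamir and Zhang (2013), which we recall. If $w$ is determined by time $s$, then expanding $\|\hat w_{t+1}-w\|^2$ and summing gives

$$\sum_{t=s}^TE[Q(\hat w_t)-Q(w)]\le\frac{E\|\hat w_s-w\|^2}{2\eta}+\frac{(T-s+1)\eta}2 .$$

Let $S_j$ be the mean of $E\,Q(\hat w_t)$ over the last $j$ iterates. Taking $s=T-j$ and $w=\hat w_s$ gives $S_{j+1}\le E\,Q(\hat w_{T-j})+\eta/2$. Since $jS_j=(j+1)S_{j+1}-E\,Q(\hat w_{T-j})$, this yields $S_j\le S_{j+1}+\eta/(2j)$. Taking $s=0$ bounds $S_{T+1}$. For every fixed $w$ we obtain

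$$E\,Q(\hat w_{T,k})\le S_k\le Q(w)+\frac{\|w\|^2}{2\eta T}+\eta\Big(1+\frac12\ln\frac Tk\Big).$$

Apply this both to the minimizer over the ball and to $w=0$, where $Q(0)=1$. This proves the upper bound.

For the lower bound, first let $X$ be the constant scalar $x=\min\{1/R,\ R/(2\eta T)\}$, with $Y=1$. All iterates are at most $\eta Tx$. Hence

$$Q(\hat w_{T,k})-Q(R)\ge xR-\eta Tx^2\ge\frac{xR}2\ge\frac14\min\Big\{1,\frac{R^2}{\eta T}\Big\}.$$

If $\eta<T^{-0.6}$, then $\eta\ln T$ is at most a constant multiple of this quantity. If $\eta\ge T^{-0.6}$, then Theorem 6.1 gives $\mathcal E\ge c_0\eta\ln(T/k)$. This proves the first formula.

The second formula follows by minimizing the first. Take $\eta=R/\sqrt{T\ln(T/k)}$ if $R^2\ln(T/k)\le T$, and let $\eta\to0$ otherwise. The inequality of arithmetic and geometric means gives the matching lower bound. □

### 6.3. A Fixed Distribution

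The distributions above depend on $T$. In infinite dimension, which is the setting of kernel methods, no rate $o(\ln T)$ holds even when the distribution is fixed.

**Theorem 6.3** *Fix $0<\eta\le1$ and a positive sequence $\varepsilon_T\to0$. There is a distribution with $X$ in the unit ball of $\ell^2$ such that*

$$\limsup_{T\to\infty}\frac{E\,Q(\hat w_T)}{\varepsilon_T\ln T}=\infty .$$

*In particular, the expected risk of SGD with a constant learning rate can be unbounded in $T$.*

*Proof.* For $n\ge1$, let $D_n$ be given by Theorem 6.1 with a large horizon $T_n\ge2^n$, with $k_n=\lceil T_n^{0.9}\rceil$, and with $d\ge\ln T_n$. Place these distributions in orthogonal subspaces, and let $D=\sum_n2^{-n}D_n$.

The $n$th component of $\hat w_T$ is the result of SGD on $D_n$ after a $\mathrm{Binomial}(T,2^{-n})$ number of steps. This number is independent of the samples used in those steps. Let $T_n'=2^n(T_n-\lfloor k_n/2\rfloor)$. By Chebyshev's inequality, at time $T_n'$ the number lies in $(T_n-k_n,T_n]$ with probability at least $3/4$.

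All losses are nonnegative and $\ln T_n'\le2\ln T_n$. So Theorem 6.1 gives

$$E\,Q(\hat w_{T_n'})\ge c\,2^{-n}\eta\ln T_n'$$

for an absolute constant $c>0$. It remains to choose $T_n$ so large that $\varepsilon_{T_n'}\le4^{-n}$. □

On the same distribution, the fully averaged iterate has expected risk at most $1+\eta/2$ at all times.

## 7. Tight Bound for the Regularized Formulation

Theorem 1 of Shamir and Zhang (2013) concerns $\lambda$-strongly convex objectives whose stochastic subgradients have second moment at most $M^2$. It shows that with $\eta_t=1/(\lambda t)$, the last iterate has expected error $O(M^2\ln T/(\lambda T))$. For Pegasos we may take $M=2$, because (3) gives $\lambda\|\hat w_t\|\le1$. Harvey et al. (2019) showed that this rate is tight for general strongly convex functions. It is also tight for the SVM objective with independent samples.

**Theorem 7.1** *There is an absolute constant $c_1>0$ such that, for all large $T$ and all $\lambda\in[T^{-0.8},T^{-0.6}]$, there is a finitely supported distribution with $\|X\|\le1$ in dimension $O(\ln T)$ for which Algorithm 2.1 with $\eta_t=1/(\lambda t)$ satisfies*

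$$Q_\lambda(\hat w_T)-\min_wQ_\lambda(w)\ge c_1\frac{\ln T}{\lambda T}$$

*with probability at least $1-T^{-10}$. Hence the worst-case expected error has order $\ln T/(\lambda T)$ in this range of $\lambda$.*

*Proof.* Apply Lemma 5.2 in Case B with the largest $J$ allowed by (4), and use $\min_wQ_\lambda(w)\le Q_\lambda(w^\circ)$. The error is nonnegative, so the lower bound in expectation follows. □

## 8. Conclusion

The factor $\ln T$ in the last-iterate bound of Zhang (2004) is necessary in the setting for which it was proved. It appears for the hinge loss with independent samples, and tuning the constant learning rate only reduces it to $\sqrt{\ln T}$. Averaging the last $k$ iterates replaces it by $\ln(T/k)$, so a constant fraction of the run must be averaged to remove it.

These are worst-case statements. The constants in our lower bounds are small, and the distributions keep a constant fraction of their mass near the margin, so the results do not conflict with the good behavior of the last iterate in experiments. The proof uses the piecewise linearity of the hinge loss and makes no claim about smooth losses. For Pegasos, it does not cover a fixed $\lambda$ as $T\to\infty$.
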